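# Random Sampling Is an Optimal One-Pass Sketch for Co-Clustering Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large networks are often compressed before they are clustered. Keeping a random fraction $p$ of the edges multiplies the misclustering exponent by $p$, and moves the two-block exact recovery threshold to $p(\sqrt a-\sqrt b)^2=2$. We show that this loss is forced by the size of the summary. For sparse stochastic co-block models and stochastic block models of vanishing contrast, we determine the best exponent, with its leading constant, over all algorithms that read an arbitrarily ordered edge list once with a given memory. These include all linear sketches. The optimum is attained by a uniform edge sample together with the node degrees. For fixed $p$, this gives the sharp exact recovery threshold at every average degree $\log n\ll d\ll n$. At logarithmic degree and arbitrary contrast, we prove for symmetric co-block models that the sampling threshold is optimal among all schemes in which each sender compresses its own edges.

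## 1 Introduction

Co-clustering groups the nodes of a directed network by their sending patterns and, separately, by their receiving patterns (Rohe et al., 2016). When the network is too large to store, it is first replaced by a sketch. The available sketches include edge samples, random projections, hashed sums and sparsifiers. A user with a fixed memory needs to know which one preserves the clusters best.

Guo et al. (2020) analyzed spectral co-clustering after random projection and after random sampling. In their Section 4 they asked whether randomization preserves the information-theoretic limits of clustering. Consider two blocks with edge probabilities $a\log n/n$ and $b\log n/n$. They showed that sampling at rate $p$ gives exact recovery when $p(\sqrt a-\sqrt b)^2>2$, and otherwise gives at least $p$ times the minimax exponent.

This leaves open whether the factor $p$ is a defect of sampling. A sample ignores most edges, whereas a projection involves all of them. An adaptive algorithm could even try to learn the clusters as it reads, and reserve its memory for the doubtful nodes.

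We prove that, at low contrast, the only improvement available in one pass is to count degrees. Our contributions are as follows.

- We find the optimal trade-off between memory and accuracy. Suppose the memory is a fraction $p$ of the entropy of the network. The part of the exponent that comes from differences in expected degree is kept in full, and the rest is multiplied by $p$ (Theorems 1 and 3). The numbers of row and column clusters may differ, and the connectivity matrix may be rank deficient.
- We prove a strong converse. Below the resulting threshold, every one-pass algorithm fails at exact recovery with probability tending to one. This determines the memory needed for exact recovery up to a factor $1+o(1)$ (Corollary 5).
- For sketches computed separately by each sender, we show in the symmetric $K$-block model that $p(\sqrt a-\sqrt b)^2=K$ is the optimal threshold for all fixed $a>b>0$ (Theorem 4).

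### 1.1 Related works

With the full network, exact recovery thresholds are due to Abbe et al. (2016), Mossel et al. (2015) and Abbe and Sandon (2015). Optimal exponents are due to Zhang and Zhou (2016), Gao et al. (2017) and, for co-clustering, Zhou and Amini (2020). Work on sketched networks mostly treats one method at a time, such as the randomized SVD (Zhang and Tang, 2022) or node subsampling (Mixon and Xie, 2021).

Yun and Proutiere (2014) and Basu et al. (2026) prove limits for algorithms that observe only part of the network. Our algorithms observe every edge. Yun et al. (2014) obtain consistent clustering with little memory when whole columns arrive in random order. Space lower bounds for cut problems, such as those of Andoni et al. (2014) and Kapralov and Krachun (2019), give orders of magnitude rather than error exponents.

The closest optimality results concern linear maps over $\mathbb F_2$. Wu (2026) shows that losslessly encoding a subset of coordinates is the best linear method for lossy compression of a Bernoulli source. Cung et al. (2026) show that truncation is the best binary linear sketch for certain monotone inference problems. Nonlinear encoders can do better in both settings, while our lower bounds cover them. To our knowledge, no earlier result gives the optimal clustering exponent over all linear sketches or all one-pass algorithms.

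Our main inequality is a high-probability relative of reverse hypercontractivity (Mossel et al., 2013). Related bounds for estimating correlations under communication constraints appear in Hadar et al. (2019). Liu (2021) obtained the logarithmic factor that arises for sparse Bernoulli variables.

Section 2 introduces the models and the algorithm. Section 3 states the results, Section 4 discusses them, and Section 5 concludes. Proofs are in the appendices.

## 2 Co-clustering from a sketch

### 2.1 Models and sketches

In the *stochastic co-block model* (ScBM), row labels $y_i\in[K^y]$ and column labels $z_j\in[K^z]$ are drawn independently from fixed positive distributions $\pi^y$ and $\pi^z$, where $K^y,K^z\ge2$. Given the labels, the entries $A_{ij}\sim\mathrm{Bernoulli}(B_{y_iz_j})$ are independent over $\mathcal E=[n]^2$. We allow loops to simplify notation.

In the undirected *stochastic block model* (SBM), $z=y$, the matrix $B$ is symmetric, and $\mathcal E$ is the set of unordered pairs of distinct nodes. In both models we write

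$$B_{kc}=q(1+\theta C_{kc}),\qquad |C_{kc}|\le1,\qquad \sum_{k,c}\pi^y_k\pi^z_cC_{kc}=0. \tag{2.1}$$

The matrix $C$ is fixed and has distinct rows and distinct columns. The density $q$ and the *contrast* $\theta>0$ may depend on $n$. We put $d=nq$. All parameters are known to the algorithms, and logarithms are natural.

A *one-pass algorithm with memory $s$* has at most $e^s$ states. It reads each edge once, and its output is a function of its final state. It may use unlimited computation, its position in the stream, and a free random string. An *ordering rule* lists the edges as a possibly random function of $(y,z,A)$, independently of that string.

A *linear sketch of size $s$* is a random homomorphism, chosen independently of the data, from $\mathbb Z^{\mathcal E}$ to an abelian group of order at most $e^s$. It is a one-pass algorithm whose output does not depend on the order. Examples include the projections $(A\Omega,A^\top\Gamma)$ stored in fixed-point arithmetic.

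### 2.2 Sampling with degree counters

For row clusters $k\ne l$ and $Z\sim\pi^z$, define

$$D_{kl}(c)=\frac{C_{kc}-C_{lc}}2,\qquad \bar B_{kl}(c)=\frac{B_{kc}+B_{lc}}2,\qquad \mu_{kl}=\mathbb ED_{kl}(Z),\qquad \sigma_{kl}^2=\operatorname{Var}D_{kl}(Z).$$

Let $P(y,z)=(B_{y_iz_j})_{ij}$. Let $\|\cdot\|_\square$ denote the largest absolute sum of the entries of a submatrix.

**Algorithm 1.** The inputs are a rate $p\in(0,1]$ and a small $\eta>0$.

1. Give each pair in $\mathcal E$, independently, type 1 with probability $\eta p$, type 2 with probability $(1-2\eta)p$, and type 0 otherwise.
2. During the pass, store the edges of types 1 and 2. Count all out-degrees and in-degrees modulo $\lceil4d\rceil$.
3. Let $A^{(1)}$ contain the type 1 edges. Find $(\tilde y,\tilde z)$ minimizing $\|A^{(1)}-\eta pP(\tilde y,\tilde z)\|_\square$ among labelings whose proportions are within $n^{-1/3}$ of $(\pi^y,\pi^z)$. In the SBM, require $\tilde y=\tilde z$.
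4. For each row $i$, compute
$$T_{kl}=\sum_{j:\,(i,j)\text{ of type }2}D_{kl}(\tilde z_j)\big(A_{ij}-\bar B_{kl}(\tilde z_j)\big)+\mu_{kl}\sum_{j:\,(i,j)\text{ of type }0}\big(A_{ij}-\mathbb E\bar B_{kl}(Z)\big).$$
The second sum is obtained from the degree counter. Output $\hat y_i=k$ if $T_{kl}>0$ for all $l\neq k$, and any label if there is no such $k$. Treat the columns symmetrically.

Steps 3 and 4 follow the usual scheme of a pilot estimate and a local refinement (Abbe et al., 2016; Gao et al., 2017). Our concern is the information in the sketch, so we do not optimize the running time of Step 3.

## 3 Theoretical analysis

### 3.1 Preliminaries

Let $h$ be the binary entropy function, and set

$$H=|\mathcal E|\,h(q),\qquad \Lambda=d\theta^2,\qquad J(p)=\frac\Lambda2\min_{k\ne l}\big(\mu_{kl}^2+p\,\sigma_{kl}^2\big). \tag{3.1}$$

When $q\to0$, the entropy of $A$ is $(1+o(1))H$. Let $\operatorname{err}(\hat y)$ be the fraction of misclustered rows, minimized over relabelings. The results for columns follow by transposition.

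We allow $p$ to depend on $n$, and assume

$$q\to0,\qquad \theta\le 1/20, \tag{C1}$$

$$p\Lambda\to\infty,\qquad p\Lambda=O(\log n),\qquad \log(1/p)=o(p\Lambda). \tag{C2}$$

For fixed $p$, condition (C2) covers the range from the onset of consistent clustering to beyond exact recovery. In that range, $d\gg\log n$ forces $\theta\to0$.

### 3.2 Performance of sampling

**Theorem 1.** *Consider an ScBM or SBM satisfying (C1) and (C2), and let $\eta\to0$ slowly enough. For large $n$, Algorithm 1 can be implemented with memory at most $pH$, and also as a linear sketch of that size. Under every ordering rule,*

$$\mathbb E\operatorname{err}(\hat y)\le\exp\{-(1-3\theta-o(1))J(p)\}.$$

To first order in $\theta$, $J(1)$ is the optimal exponent for the full network. The term $\mu_{kl}^2$ measures a difference in expected degree, and it survives compression. If all row clusters have the same expected degree, then $J(p)=pJ(1)$ and the counters are not needed.

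### 3.3 Limits of one-pass algorithms

The next lemma bounds what a short description of a sparse row reveals about its alignment with independent labels. Let $Q$ be a product of $\mathrm{Bernoulli}(q)$ laws. For a binary vector $\xi$, write

$$x_j=\frac{\xi_j-q}{1-q},\qquad \lambda_q=\frac{\log((1-q)/q)}{1-2q}.$$

Then $1+ux_j$ is the likelihood ratio of $\mathrm{Bernoulli}(q(1+u))$ to $\mathrm{Bernoulli}(q)$.

**Lemma 2.** *Let $q\to0$ and $|t|\le1/19$. Let $\nu\le e^\kappa Q$ be a probability measure, where $\kappa/\lambda_q\to\infty$. Let $\zeta_j\in[-1,1]$ be independent, with means $\mu_j$ and variances at most $\bar\sigma^2$. Suppose that, on the support of $\nu$,*

$$\Big|t\sum_j\mu_jx_j\Big|\le u,\qquad t^2\sum_j\mu_j^2x_j^2\le U.$$

*Put $V=U+t^2\bar\sigma^2\kappa/\lambda_q$. If $V\to\infty$ and $u=o(V)$, then with probability $1-o(1)$ over $\zeta$,*

$$\mathbb E_{\xi\sim\nu}\prod_j(1+t\zeta_jx_j)\ge\exp\{-(1+9|t|+o(1))V/2\}.$$

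*The $o(1)$ terms depend only on $q$, $\kappa$, $u$ and $V$.*

Since $\lambda_q\sim\log(1/q)$, the ratio $\kappa/\lambda_q$ is the number of edges that can be listed in $\kappa$ nats. The lemma says that no other use of those nats is more informative. It leads to our main result.

**Theorem 3.** *Consider an ScBM or SBM satisfying (C1) and (C2). There is an ordering rule under which every one-pass algorithm with memory at most $pH$ satisfies the following.*

1. $\mathbb E\operatorname{err}(\hat y)\ge\exp\{-(1+13\theta+o(1))J(p)\}$.
2. *If $\limsup\,(1+13\theta)J(p)/\log n<1$, then $\mathbb P(\operatorname{err}(\hat y)=0)\to0$.*

*In particular, both statements hold for every decoder of every linear sketch of size at most $pH$.*

When $\theta\to0$, Theorems 1 and 3 match:

$$\inf_{\text{memory}\,\le\,pH}\ \sup_{\text{ordering rules}}\ \mathbb E\operatorname{err}(\hat y)=\exp\{-(1+o(1))J(p)\}.$$

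The exact recovery threshold is then $J(p)=\log n$. A single sketch is optimal for the rows and the columns simultaneously.

### 3.4 Limits of sender-wise sketches

Directed networks are often stored by sender. A *sender-wise sketch of size $s$* consists of messages $M_i=f_i(A_{i*})$ whose entropies sum to at most $s$. The maps $f_i$ are arbitrary. They may depend on shared randomness, provided the size bound holds for each of its values. This class contains edge sampling and every projection $A\Omega$. For this class we need no restriction on the contrast.

**Theorem 4.** *Fix $K\ge2$, $a>b>0$ and $p\in(0,1]$. Consider the ScBM with uniform labels in $[K]$, where $B_{kc}=a\log n/n$ for $k=c$ and $B_{kc}=b\log n/n$ otherwise.*

1. *If $p(\sqrt a-\sqrt b)^2>K$, a uniform edge sample of size at most $pH$ recovers both partitions exactly with probability $1-o(1)$.*
2. *If $p(\sqrt a-\sqrt b)^2<K$, every sender-wise sketch of size at most $pH$ recovers the column partition exactly with probability $o(1)$, even if the decoder is given $y$.*

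## 4 Discussions

**On the memory needed for exact recovery.** The following corollary answers the question of the introduction for two blocks.

**Corollary 5.** *Consider the SBM with two equally likely blocks and edge probabilities $a\log n/n$ and $b\log n/n$, where $a>b$ depend on $n$. Suppose $a/b\to1$, $q\to0$, $\liminf(\sqrt a-\sqrt b)^2>2$ and $(\sqrt a-\sqrt b)^2=n^{o(1)}$. Let*

$$s^*=\frac{2H}{(\sqrt a-\sqrt b)^2}\sim\Big(\frac{a+b}{a-b}\Big)^2\,n\log n\,\log\frac1q .$$

*For each fixed $\delta\in(0,1)$, sampling achieves exact recovery with probability $1-o(1)$ using memory $(1+\delta)s^*$. With memory $(1-\delta)s^*$, every one-pass algorithm fails with probability $1-o(1)$ under some ordering rule.*

Indeed, here $\theta=(a-b)/(a+b)$, $\mu_{12}=0$, $\sigma_{12}=1$ and $\Lambda\sim(\sqrt a-\sqrt b)^2\log n$. The corollary follows from Theorems 1 and 3 and the bound $\mathbb P(\operatorname{err}>0)\le n\,\mathbb E\operatorname{err}$.

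**On the order and the number of passes.** The ordering rule in Theorem 3 is mild. It postpones an expected fraction $\theta$ of the edges, and both parts of the stream are uniformly shuffled. Some control of the order is needed against nonlinear algorithms. In a fully random order, one can compute a pilot estimate from a short prefix and then count edges to the estimated clusters. A second pass permits the same strategy, so Theorem 3 does not apply to power iterations.

**On the remaining cases.** For fixed $\theta\le1/20$, Theorems 1 and 3 determine the exponent only within a factor $1+O(\theta)$. At fixed contrast, our threshold is exact only for sender-wise sketches. We do not know the exact constant there for general linear sketches or one-pass algorithms. We also do not treat non-vanishing $q$ or polynomially small $p$.

## 5 Conclusion

We determined how accurately a sparse network of low contrast can be clustered from a one-pass summary of a given size. Uniform sampling with degree counters is optimal, including the constant in the exponent. A natural next problem is the degree-corrected model, where the best sampling rates should vary across nodes.

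## Appendix A. Proof of Theorem 1

Write $J=J(p)$. The rows of $C$ are distinct, so $J$ is at least a constant multiple of $p\Lambda$. Also $J\le\Lambda$. Condition (C2) therefore gives

$$\Lambda/p=n^{o(1)},\qquad \log(\Lambda/p)=o(J),\qquad \log d=o(pd). \tag{A.1}$$

Choose $\eta\to0$ so that $\eta p\Lambda\to\infty$ and $\log d=o(\eta pd)$. Call an event *negligible* if its probability is $\exp(-n^{\Omega(1)})$, which is $o(e^{-J})$. Outside a negligible event, the true labels are feasible in Step 3.

**Memory.** Let $m=\lfloor(1-\eta/2)p|\mathcal E|\rfloor$. By Chernoff's bound, outside a negligible event there are at most $m$ sampled pairs and at most $mq$ sampled edges. The algorithm gives up otherwise. Given the types, the stored set has at most $e^{mh(q)}$ possible values. The counters take $2n\log\lceil4d\rceil=o(\eta pH)$ nats. The total is below $pH$.

For a linear sketch, replace the stored set by $\lceil mh(q)/\log2\rceil+n$ random parities of the sampled entries. By a union bound, these identify the set among all candidates except with probability $2^{-n}$. The counters are already linear.

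**The pilot estimate.** Bernstein's inequality and a union bound over the $4^n$ submatrices give $\|A^{(1)}-\eta pP(y,z)\|_\square=O(n\sqrt{\eta pd})$ outside a negligible event. Hence

$$\|P(\tilde y,\tilde z)-P(y,z)\|_\square=O\big(n^2q\theta\,(\eta p\Lambda)^{-1/2}\big). \tag{A.2}$$

Call a cell $\{i:y_i=k,\ \tilde y_i=k'\}$ *heavy* if it has at least $n(\eta p\Lambda)^{-1/8}$ nodes, and likewise for columns. Every true cluster and every estimated cluster contains a heavy cell. If the row cell $(k,k')$ and the column cell $(c,c')$ are heavy, then (A.2) forces $C_{kc}=C_{k'c'}$ for large $n$.

Since $C$ has distinct rows and distinct columns, the heavy cells define bijections of the labels. These preserve $C$. They also preserve $\pi^y$ and $\pi^z$, because the other cells contain $o(n)$ nodes. After relabeling the truth, $\tilde z$ thus has $o(n)$ errors.

**The refinement.** Fix a row $i$ with $y_i=k$, fix $l\ne k$, and put $v=\mu_{kl}^2+p\sigma_{kl}^2$. Given the type 1 pairs, the split of the other pairs into types 0 and 2 is independent of $\tilde z$. Outside a negligible event, row $i$ therefore has

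- $pn(\pi_c^z\mathbf 1\{c=c'\}+o(1))$ pairs of type 2 with $(z_j,\tilde z_j)=(c,c')$, and
- $n((1-p)\pi^z_c+o(1))$ pairs of type 0 with $z_j=c$.

Condition on the labels, the types and $A^{(1)}$. Then $T_{kl}$ is a constant plus a sum of independent terms $w_jA_{ij}$ with $|w_j|\le1$. The counts above give

$$\mathbb ET_{kl}=(1+o(1))\,d\theta v,\qquad \sum_jw_j^2=(1+o(1))\,nv.$$

Chernoff's bound with parameter $\theta$ yields

$$\mathbb P(T_{kl}\le0)\le\exp\Big\{-\theta\,\mathbb ET_{kl}+\tfrac12\theta^2e^\theta(1+\theta)q\sum_jw_j^2\Big\}\le\exp\{-(1-3\theta-o(1))\Lambda v/2\}.$$

The counter of row $i$ overflows with probability at most $e^{-2d}\le e^{-J}$. Summing over $l$ and averaging over $i$ completes the proof. ∎

## Appendix B. Proofs for one-pass algorithms

### B.1 Proof of Lemma 2

**Step 1: the conditional means are small.** Let $b_j=\nu(\xi_j=1\mid\xi_{<j})-q$, with $b_j=0$ after a prefix of probability zero. Put

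$$S_1=\sum_jb_j^2,\qquad S_2=\sum_jb_j(\xi_j-q-b_j).$$

Apply Lemma 7 to one coordinate at a time, with parameter $2\lambda_qb_j$. This gives $\mathbb E_Qe^{\lambda_q(S_1+2S_2)}\le1$, and so

$$\mathbb E_\nu e^{\lambda_q(S_1+2S_2)}\le e^\kappa. \tag{B.1}$$

Under $\nu$, the sum $S_2$ consists of martingale differences. Jensen's inequality in (B.1) then gives $\mathbb E_\nu S_1\le\kappa/\lambda_q$. Since $\mathbb E_\nu S_2^2\le\mathbb E_\nu S_1$, we have $S_2=o(\kappa/\lambda_q)$ in probability. Markov's inequality in (B.1) now shows that, with $\nu$-probability $1-o(1)$,

$$S_1\le(1+o(1))\kappa/\lambda_q. \tag{B.2}$$

**Step 2: a coupling.** Let $m_j=b_j/(1-q)=\mathbb E_\nu[x_j\mid\xi_{<j}]$, and define

$$g_j=t(\zeta_j-\mu_j)(x_j-m_j).$$

For large $n$ we have $|g_j|\le3|t|$. Let $\gamma$ be the law of $(\xi,\zeta)$ with density $\prod_j(1+g_j)$ relative to the independent coupling.

For fixed $\xi$, this density integrates to one over $\zeta$, by independence. For fixed $\zeta$, it integrates to one over $\xi$, because its partial products form a martingale. Thus $\gamma$ preserves both marginals. Define

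$$w_j=\frac{1+t\zeta_jx_j}{1+g_j}-1=\frac{t\,(\mu_jx_j+(\zeta_j-\mu_j)m_j)}{1+g_j}.$$

Then

$$\mathbb E_\nu\prod_j(1+t\zeta_jx_j)=\mathbb E_\gamma\Big[\prod_j(1+w_j)\,\Big|\,\zeta\Big]. \tag{B.3}$$

**Step 3: concentration.** Under $\gamma$, given $\xi$, the $w_j$ are independent and

$$\mathbb E_\gamma[w_j\mid\xi]=t\mu_jx_j,\qquad \mathbb E_\gamma[w_j^2\mid\xi]\le\frac{t^2(\mu_j^2x_j^2+\bar\sigma^2m_j^2)}{1-3|t|}.$$

Since $|w_j|\le4|t|<1/3$, we have $\log(1+w_j)\ge Y_j$, where $Y_j=w_j-(1+4|t|)w_j^2/2$. Also $(1+4|t|)/(1-3|t|)\le1+9|t|$.

For $\xi$ satisfying (B.2), the sum $\sum_jY_j$ therefore has conditional mean at least $-u-(1+9|t|+o(1))V/2$ and conditional variance $O(V)$. By Chebyshev's inequality, the event

$$\prod_j(1+w_j)\ge\exp\{-(1+9|t|+o(1))V/2\}$$

has $\gamma$-probability $1-o(1)$. With probability $1-o(1)$ over $\zeta$, its conditional probability given $\zeta$ is at least $1/2$. The lemma follows from (B.3). ∎

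### B.2 The ordering rule

Fix $k,l$ attaining the minimum in (3.1), and drop these subscripts from $D,\mu,\sigma$. Set

$$\varepsilon=(p/\Lambda)^2,\qquad t=\theta/(1-\theta).$$

By (A.1), $\log(1/\varepsilon)=o(J)$ and $\varepsilon=n^{-o(1)}$.

Give each node an independent extended label $\omega_i\in[K^y]\cup\{+,-\}$. Each sign has probability $\varepsilon$, and label $c$ has probability $\pi_c^y-\varepsilon\mathbf 1\{c\in\{k,l\}\}$. Nodes with a sign are *marked*. We obtain $y$ by reading $+$ as $k$ and $-$ as $l$. In the ScBM, we include $z$ in $\omega$. Let $\bar\omega$ be $\omega$ with each sign replaced by $*$, and let $\bar C_{ij}=\mathbb E[C_{y_iz_j}\mid\bar\omega]$.

Independently declare each pair *late* with probability $\theta$, and *early* otherwise. Place an edge on the pair with probability

$$q(1+\bar C_{ij})\ \text{ if it is late},\qquad q\big(1+t(C_{y_iz_j}-\bar C_{ij})\big)\ \text{ if it is early}. \tag{B.4}$$

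The weighted average of these probabilities is $B_{y_iz_j}$, so $(y,z,A)$ has the required law. List the early edges in random order, and then the late edges in random order. The conditional law of this list given $(y,z,A)$ is our ordering rule.

From now on, condition on the set of late pairs, on the permutations of $\mathcal E$ used for shuffling, and on the algorithm's random string. These are independent of $\omega$, and all estimates below are uniform in them.

Let $M$ consist of the state after the early edges, together with their number. It is a function of the early entries and takes at most $(n^2+1)e^{pH}$ values.

If $\omega_v=k$, let $\omega^{v\pm}$ be obtained by changing $\omega_v$ to $\pm$. Given $J'$, call $v$ *flippable* for $(M,\omega)$ if $\omega_v=k$ and

$$\mathbb P(M\mid\omega^{v\pm})\ge e^{-J'}\,\mathbb P(M\mid\omega)\quad\text{for both signs}.$$

**Lemma 6.** *For every $\delta_0>0$ there is $\beta>0$ such that, with $J'=(1+13\theta+\delta_0)J$, at least $\beta n$ nodes are flippable with probability $1-o(1)$.*

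### B.3 Proof of Lemma 6

Fix a small $\delta\in(0,1)$.

**Step 1: conditioning on the marked rows.** Let $W$ be the marked set. Let $R$ consist of $W$, its signs, and the early entries in its rows. Let $X$ denote the remaining early entries. By (B.4), given $R$, these are independent $\mathrm{Bernoulli}(q)$ variables, independent of all labels.

Below, $j$ ranges over all columns in the ScBM, and over unmarked nodes in the SBM. Given $W$ and its signs, the labels $z_j$ are independent with a common law $\pi'=\pi^z+O(\varepsilon)$. Given $R$, they remain independent, with posterior laws $\pi'_j$.

Each early entry between $W$ and $j$ has relative entropy $O(q\theta^2)$ from $\mathrm{Bernoulli}(q)$. Hence the information that these entries carry about $z_j$ is $O(|W|q\theta^2)$, which has expectation $O(\varepsilon\Lambda)$. Pinsker's inequality gives

$$\mathbb E\sum_j\|\pi_j'-\pi'\|_{\rm TV}=O(n\sqrt{\varepsilon\Lambda})=O(pn/\sqrt\Lambda).$$

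Write $\pi_j'=(1-\eta_j)\pi'+\eta_j\rho_j$, where $\rho_j$ is a probability law and $\eta_j=O(\|\pi'_j-\pi'\|_{\rm TV})$. On an enlarged probability space, let $\Gamma$ be the set of $j$ whose label is drawn from the second component. Put $\mathcal G=(R,\Gamma,z_\Gamma)$.

Given $\mathcal G$, the labels $z_j$ outside $\Gamma$ are independent with law $\pi'$. The entries $X$ are still independent $\mathrm{Bernoulli}(q)$ variables, independent of the labels. With probability $1-o(1)$,

$$|W|\le3\varepsilon n,\qquad |\Gamma|\le pn\Lambda^{-1/4}=o(pn).$$

We work on this event.

**Step 2: the likelihood ratio.** For unmarked $v$, let $\nu_v$ be the law of row $v$ of $X$ given $(\mathcal G,M)$. It depends only on $(R,M)$. If $\omega_v=k$, then (B.4) gives

$$\frac{\mathbb P(M,R\mid\omega^{v\pm})}{\mathbb P(M,R\mid\omega)}=G_v^\pm L_v^\pm,\qquad L_v^\pm=\mathbb E_{\nu_v}\prod_j\big(1\pm tD(z_j)x_j\big). \tag{B.5}$$

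In both probabilities, $R$ refers to the entries in the rows of the original set $W$.

In the ScBM, $G_v^\pm=1$. In the SBM, $G_v^\pm$ is the likelihood ratio of the early entries between $v$ and $W$. Given $\omega$, it has mean one and variance at most $e^{O(\varepsilon\Lambda)}-1=o(1)$. Thus $G_v^\pm\ge1/2$ with probability $1-o(1)$.

**Step 3: many rows receive little memory.** Given $(\mathcal G,M)$, the relative entropy of $X$ from its product law is $-\log\mathbb P(M\mid\mathcal G)$. This is at most $pH+4\log n$ with probability $1-o(1)$.

Each pair lies in one row in the ScBM, and in two rows in the SBM. In both cases, Lemma 8 gives

$$\sum_{v\notin W}\mathrm{KL}(\nu_v\|Q)\le(1+o(1))\,pn^2h(q).$$

Call $v\notin W$ *cheap* if $\mathrm{KL}(\nu_v\|Q)\le\kappa_1$, where $\kappa_1=(1+\delta)pnh(q)$. By Markov's inequality, at least $\delta n/3$ nodes outside $W\cup\Gamma$ are cheap. Given $(\mathcal G,M)$, their row labels are independent, and each equals $k$ with probability $\pi^y_k+o(1)$. So with probability $1-o(1)$, at least $\delta\pi_k^yn/4$ cheap nodes have $\omega_v=k$.

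**Step 4: applying Lemma 2.** Given $(\mathcal G,M)$, the variables $\zeta_j=D(z_j)$ are independent. Their variances are at most $\sigma^2+\delta$. Their means $\mu_j$ depend only on $\mathcal G$ and satisfy $\sum_j\mu_j^2\le n(\mu^2+o(p))$. Let

$$U=(1+\delta)t^2d(\mu^2+\delta p),$$

which tends to infinity. Call a row *typical* if $|t\sum_j\mu_jx_j|\le U^{2/3}$ and $t^2\sum_j\mu_j^2x_j^2\le U$.

Under $Q$, the first sum has mean zero and the second has mean at most $(1+o(1))U/(1+\delta)$. Both have variance $O(U)$. Hence atypical rows have $Q$-probability $o(1)$. Since $\mathbb E[\nu_v\mid\mathcal G]=Q$, they have $\nu_v$-probability at most $\delta/4$, except on an event of probability $o(1)$.

Suppose this holds and $v$ is cheap. We have $\mathbb E_{\nu_v}(\log(\nu_v/Q))^+\le\kappa_1+1$. By Markov's inequality, the set

$$\mathcal T=\{\xi\text{ typical}:\ \log(\nu_v(\xi)/Q(\xi))\le(1+\delta)(\kappa_1+1)\}$$

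has $\nu_v(\mathcal T)\ge\delta/2-\delta/4=\delta/4$. For large $n$, the conditional law $\nu_v(\cdot\mid\mathcal T)$ is therefore at most $e^\kappa Q$, where $\kappa=(1+\delta)^3pnh(q)$.

Apply Lemma 2 to this conditional law, with $t$ and with $-t$. Here $\kappa/\lambda_q\sim(1+\delta)^3pd\to\infty$, so

$$V\le(1+O(\delta))\frac{2J}{(1-\theta)^2}.$$

For $\theta\le1/20$ we have $(1+9t)/(1-\theta)^2\le1+13\theta$. Restricting to $\mathcal T$ costs at most the constant factor $\delta/4$. With conditional probability $1-o(1)$, it follows that

$$L_v^\pm\ge\exp\{-(1+13\theta+O(\delta))J\}.$$

**Step 5: removing $R$.** Call $v$ *good* if $\omega_v=k$ and both ratios in (B.5) are at least $e^{-J''}$, where $J''=(1+13\theta+\delta_0/2)J$. Take $\delta$ small enough. By Steps 2 and 4, the expected number of cheap nodes with $\omega_v=k$ that are not good is $o(n)$. By Step 3, at least $4\beta n$ nodes are good with probability $1-o(1)$, where $\beta=\delta\pi_k^y/20$.

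Let $\alpha_v=\mathbb P(v\text{ is good}\mid M,\omega)$. With probability $1-o(1)$ we have $\sum_v\alpha_v\ge2\beta n$, and then at least $\beta n$ nodes have $\alpha_v\ge\beta$. Summing over the values of $R$ for which $v$ is good gives

$$\mathbb P(M\mid\omega^{v\pm})\ge\alpha_ve^{-J''}\,\mathbb P(M\mid\omega).$$

Since $J\to\infty$, every node with $\alpha_v\ge\beta$ is flippable for large $n$. ∎

### B.4 Proof of Theorem 3

**Reduction to the signs.** Given $\omega$, the late entries are independent of the early ones, and their law depends only on $\bar\omega$. The output $\hat y$ can therefore be simulated from $(M,\bar\omega)$. Relabel it to agree best with the unmarked labels, and read off an estimate of each sign.

Let $\pi_*=\min_c\pi_c^y$. Except with probability $e^{-\Omega(n)}$, every cluster has at least $\pi_*n/2$ unmarked nodes. On this event, the chosen relabeling is the optimal one whenever $\operatorname{err}(\hat y)<\pi_*/4$. Hence, on the same event,

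$$\#\{\text{wrong signs}\}\le(4n/\pi_*)\operatorname{err}(\hat y). \tag{B.6}$$

It remains to bound decoders of the signs from $(M,\bar\omega)$. By averaging, we may take them to be deterministic. Let $F$ be the number of flippable nodes. If $v$ is flippable, then

$$\mathbb P(M,\omega^{v\pm})\ge\varepsilon e^{-J'}\,\mathbb P(M,\omega). \tag{B.7}$$

**(1) The error rate.** The decoder has the same input at $(M,\omega^{v+})$ and $(M,\omega^{v-})$. It gets the sign of $v$ wrong at one of them. Summing (B.7) over $(M,\omega)$ and $v$ gives

$$\mathbb E\,\#\{\text{wrong signs}\}\ge\varepsilon e^{-J'}\,\mathbb EF\ge(1-o(1))\,\beta\varepsilon ne^{-J'}.$$

Combine this with (B.6) and $\log(1/\varepsilon)=o(J)$, and let $\delta_0\to0$.

**(2) Exact recovery.** We use the acyclicity argument behind Bondy's (1972) theorem on induced subsets. Form a graph whose vertices are the possible values of the pair $(M,\omega)$. For each $(M,\omega)$ at which all signs are decoded correctly, and each flippable $v$, join $(M,\omega^{v+})$ to $(M,\omega^{v-})$. Give this edge the weight $\varepsilon e^{-J'}\mathbb P(M,\omega)$.

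Each component lies in a cube of sign patterns that share one decoder input. Within such a cube, there is at most one edge in each direction $v$. Indeed, the cube and $v$ determine $(M,\bar\omega)$, and correctness of the decoder then determines $\omega$. A cycle in a cube uses each direction an even number of times, so the graph is a forest.

Root each tree, and assign each edge to its endpoint farther from the root. These endpoints are distinct. By (B.7), each has probability at least the weight of its edge. The total weight is thus at most one:

$$\varepsilon e^{-J'}\,\mathbb E\big[F\,\mathbf 1\{\text{all signs correct}\}\big]\le1.$$

Lemma 6 and (B.6) now give

$$\mathbb P(\operatorname{err}(\hat y)=0)\le o(1)+\frac{e^{J'}}{\beta\varepsilon n}.$$

For small $\delta_0$, the right side tends to zero. ∎

## Appendix C. Proof of Theorem 4

Write $\Delta=(\sqrt a-\sqrt b)^2/K$. Here $q=(a+(K-1)b)\log n/(Kn)$ and $h(q)\sim q\log n$.

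**(1) Achievability.** Use Algorithm 1. All $\mu_{kl}$ vanish, so the counters are not needed. The marginal law of each row is a product of $\mathrm{Bernoulli}(q)$ laws. The messages thus have total entropy at most $pH$ whenever at most $pn^2$ pairs are sampled. Otherwise, which is a negligible event, nothing is sent.

The analysis of the pilot estimate in Appendix A uses only $B_{kc}=O(q)$ and $\eta p\Lambda\to\infty$, so it applies here. Up to a positive factor and an additive $o(\log n)$, the statistic $T_{kl}$ is the number of type 2 edges to estimated cluster $k$ minus the number to estimated cluster $l$. Chernoff's bound with parameter $\frac12\log(a/b)$ gives $\mathbb P(T_{kl}\le0)\le n^{-p\Delta+o(1)}$ when $y_i=k$. A union bound over rows and columns proves the claim.

**(2) The converse.** Fix the shared randomness.

*Step 1: how often an edge is revealed.* Fix a sender $i$ and a column $v$. The vector $w=(B_{y_iz_j})_{j\ne v}$ has independent coordinates, and it is independent of $y_i$ and of $B_{y_iz_v}$. Let $P_1^w$ and $P_0^w$ be the laws of $M_i$ given $w$ and $A_{iv}=1$ or $0$. Define

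$$r_{iv}(w)=\max\{P_1^w(S):\ P_0^w(S)\le n^{-1}\log^3n\}.$$

Let $\bar r_{iv}$ be the largest number with $\mathbb P(r_{iv}(w)\ge\bar r_{iv})\ge1/\log n$. Then

$$\mathbb E(r_{iv}-\bar r_{iv})^+\le1/\log n. \tag{C.1}$$

By Lemma 9, with probability $1-o(1)$ a random $w'$ differs in at most $\sqrt n\log n$ coordinates from some $w$ with $r_{iv}(w)\ge\bar r_{iv}$. Let $S$ be a maximizing set for that $w$.

Under either vector, the row has an edge in those coordinates with probability $o(1)$. It has three or more with probability at most $n^{-3/2+o(1)}$. On rows with at most two such edges, the likelihood ratio between $w'$ and $w$ is bounded. Therefore

$$P_1^{w'}(S)\ge\bar r_{iv}-o(1),\qquad P_0^{w'}(S)\le n^{-1+o(1)}.$$

Given such labels, $S$ has probability at most $n^{-1+o(1)}$. The relative entropy of $P_1^{w'}$ from the law of $M_i$ is then at least $(\bar r_{iv}-o(1))\log n$. Multiplying by $B_{y_iz_v}$ and averaging over the labels gives

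$$I(A_{iv};M_i\mid y,z)\ge(\bar r_{iv}-o(1))\,q\log n.$$

The entries of a row are independent given the labels. So these mutual informations, summed over $v$, are at most the entropy of $M_i$. It follows that

$$\sum_{i,v}\bar r_{iv}\le(p+o(1))n^2. \tag{C.2}$$

*Step 2: changing one column label.* Condition on $(y,z)$, and let $P$ be the law of the messages. Let $P^v$ be their law after $z_v=k$ is changed to $l=k+1\pmod K$. Let $Q^v$ be their law when the entries $(i,v)$ with $y_i\in\{k,l\}$ have probability $q'=\sqrt{ab}\log n/n$. All three are product laws over senders.

For a sender with $y_i\in\{k,l\}$, put $\alpha_i=Q^v(A_{iv}=1\mid M_i)$ and $u_i=(\alpha_i-q')/(1-q')$. Its factor in $P/Q^v$ or $P^v/Q^v$ is $1+(f-1)u_i$, where $f\in\{\sqrt{a/b},\sqrt{b/a}\}$. Under $Q^v$ we have $\mathbb Eu_i=0$ and $\mathbb E|u_i|\le2q'$. Its contribution to $\mathrm{KL}(Q^v\|P)$ or $\mathrm{KL}(Q^v\|P^v)$ is thus $\mathbb E\psi((f-1)u_i)$, where $\psi(x)=x-\log(1+x)$.

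Let $S=\{\alpha_i\ge1/\log n\}$. By Markov's inequality, $S$ is admissible in the definition of $r_{iv}$. Hence $\mathbb E[\alpha_i\mathbf 1_S]=q'P_1^w(S)\le q'r_{iv}$.

On $S$, convexity gives $\psi((f-1)u_i)\le\alpha_i\psi(f-1)$. Off $S$, the same quantity is $O(u_i^2)=O(|u_i|/\log n)$. So the contribution of sender $i$ is at most

$$q'r_{iv}\,\psi(f-1)+O(1/n).$$

The clusters $k$ and $l$ have reciprocal values of $f$, and

$$q'\big(\psi(f-1)+\psi(1/f-1)\big)=K\Delta\log n/n.$$

The numbers $\bar r_{iv}$ are deterministic. For each $c$, the sum $\sum_{i:y_i=c}\bar r_{iv}$ therefore differs from $K^{-1}\sum_i\bar r_{iv}$ by $O(\sqrt n)$ in mean absolute value.

Let $k_v=\max\{\mathrm{KL}(Q^v\|P),\mathrm{KL}(Q^v\|P^v)\}$. Combining these estimates with (C.1) and (C.2) shows that, with probability $1-o(1)$ over the labels,

$$\frac1n\sum_vk_v\le(p\Delta+o(1))\log n. \tag{C.3}$$

Fix such labels. Under $Q^v$, both log-likelihood ratios have variance $O(\sum_i\mathbb Eu_i^2)=O(\log n)$. Chebyshev's inequality gives

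$$\sum_M\min\{P(M),P^v(M)\}\ge\tfrac12\exp\{-k_v-O(\sqrt{\log n})\}.$$

Define $N=\sum_v\min\{1,P^v(M)/P(M)\}$. By Jensen's inequality and (C.3), $\mathbb E_PN\ge n^{1-p\Delta-o(1)}$.

*Step 3: concentration of $N$.* The factor of sender $i$ in $P^v/P$ is bounded below by a positive constant. It differs from one by $O(\mathbb E_P[A_{iv}+q\mid M_i])$.

Let $N_i=\sum_v\phi_{iv}$ be the sum defining $N$ with this factor omitted. The terms $\phi_{iv}\in[0,1]$ are independent of row $i$, and $N_i=O(N)$. Moreover,

$$|N-N_i|\le O(1)\sum_v\phi_{iv}\,\mathbb E_P[A_{iv}+q\mid M_i].$$

Jensen's inequality gives

$$\mathbb E_P(N-N_i)^2\le O(1)\,\mathbb E_P\Big(\sum_v\phi_{iv}(A_{iv}+q)\Big)^2=O(q+nq^2)\,\mathbb E_PN.$$

By Lemma 9, $\operatorname{Var}_PN=O(\log^2n)\,\mathbb E_PN$. If $p\Delta<1$, then $N\ge n^c$ with probability $1-o(1)$, for some $c>0$.

The prior on $z$ is uniform, so the posterior probability of the true $z$ given $(M,y)$ is at most $1/N$. An output matches at most $K!$ labelings. Its success probability is therefore at most $o(1)+K!\,n^{-c}$. ∎

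## Appendix D. Auxiliary lemmas

**Lemma 7** (Kearns and Saul, 1998; see Berend and Kontorovich, 2013, for a proof). *If $\xi\sim\mathrm{Bernoulli}(q)$ with $0<q<1/2$, then $\mathbb Ee^{u(\xi-q)}\le e^{u^2/(4\lambda_q)}$ for all real $u$.*

**Lemma 8** (Shearer's inequality for relative entropy). *Let $Q$ be a product law, and let each coordinate belong to at most $r$ of the sets $S_v$. Then the marginals of every law $\nu$ satisfy $\sum_v\mathrm{KL}(\nu_{S_v}\|Q_{S_v})\le r\,\mathrm{KL}(\nu\|Q)$.*

To see this, expand each term by the chain rule. By convexity, conditioning on all earlier coordinates can only increase each summand.

**Lemma 9** (see Boucheron et al., 2013). *Let $X_1,\dots,X_n$ be independent.*

1. *If a set has probability at least $\beta$, then the Hamming distance from $(X_1,\dots,X_n)$ to it exceeds $\sqrt{(n/2)\log(1/\beta)}+u$ with probability at most $e^{-2u^2/n}$, for every $u>0$.*
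2. *(Efron–Stein.) If $N$ is a square-integrable function of all the variables and $N_i$ is a function of all but $X_i$, then $\operatorname{Var}N\le\sum_i\mathbb E(N-N_i)^2$.*
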